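\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rs}{R_{\mathrm{sum}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Tight Hardness of Approximation for Multiterminal Source Coding via Strong Data Processing Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Courtade's outer bound determines the minimum sum-rate of two-encoder source coding, under any pair of individual distortion measures, to within a factor $1+\rho^*$. Here $\rho^*$ is the larger of the two strong data processing constants of the source. We show that, unless $\mathrm{P}=\mathrm{NP}$, no bound computable in polynomial time guarantees a smaller factor. This holds for each finite source in which neither component is a function of the other. The source is held fixed, and the input consists of distortion levels and distortion tables on words of source letters. With no complexity assumption, we also show that the worst-case factor of the Berger--Tung outer bound is exactly $1+\rho^*$ for each such source.
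\end{abstract}

\section{Introduction}
An example from \cite{C13} motivates our question. Let $X$ be uniform on four letters. Let $Y$ equal $X$ with probability $2/5$, and each other letter with probability $1/5$. Two encoders observe i.i.d.\ copies of $X$ and $Y$, respectively, and a single decoder must meet one distortion constraint for each source. Write $\Rs$ for the minimum sum-rate and $R_{\mathrm{sep}}$ for the sum of the two ordinary rate distortion functions. Courtade \cite{C13} proved that
\begin{align}
\frac{R_{\mathrm{sep}}}{1+\rho^*}\le \Rs\le R_{\mathrm{sep}}, \label{eq:sandwich}
\end{align}
where $\rho^*$ depends only on the source. In this example $\rho^*\approx0.045$. The same constant applies when distortion is measured on words of several letters. Two convex programs therefore place $\Rs$ in an interval of relative width $4.3\%$, whatever the distortion measures may be.

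The constant in \eqref{eq:sandwich} cannot be lowered. This is a consequence of the sharpness of the strong data processing inequality \cite{AGKN}, applied under logarithmic loss \cite{CW14}. It says little about other bounds, however, because \eqref{eq:sandwich} sees the distortion measures only through the number $R_{\mathrm{sep}}$. One would expect a bound which examines the distortion tables to narrow the interval. Several do examine them, including the refinement in \cite[Theorem 2]{C13} and the outer bounds of Berger and Tung \cite{Berger,Tung}, Wagner and Anantharam \cite{WA08}, and Kang and Ulukus \cite{KU11}.

We show that no efficient computation can narrow the interval in the worst case, unless $\mathrm{P}=\mathrm{NP}$. For the quaternary source it is NP-hard to tell from the tables whether $\Rs$ lies near the left or the right end of \eqref{eq:sandwich}. The same is true of every dependent finite source in which neither component determines the other.

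Section \ref{sec:main} states the results and compares them with earlier work. The proofs occupy Section \ref{sec:proofs}, and Section \ref{sec:conc} concludes.

\section{Definitions and Main Result}\label{sec:main}
Fix a distribution $P_{XY}$ on finite alphabets, with positive marginals, and let $p$ be its smallest nonzero entry. Logarithms are to base 2.

\begin{definition}
Let
\begin{align*}
s^*(X;Y)=\sup_{Q_X\ne P_X}\frac{D(Q_Y\|P_Y)}{D(Q_X\|P_X)},
\end{align*}
where $Q_Y$ is the output of $P_{Y|X}$ on input $Q_X$, and an empty supremum is zero. Put $s_1=s^*(Y;X)$, $s_2=s^*(X;Y)$ and $\rho^*=\max\{s_1,s_2\}$.
\end{definition}

These constants lie in $[0,1]$ and do not change when $(X,Y)$ is replaced by $M$ independent copies $(X^M,Y^M)$. Moreover $I(U;X)\le s_1I(U;Y)$ whenever $U\leftrightarrow Y\leftrightarrow X$, and symmetrically for $s_2$ \cite{AGKN}.

\begin{definition}
An \emph{instance} over $P_{XY}$ consists of a word length $M$, explicitly listed tables
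\begin{align*}
d_x:\cX^M\times\hat\cX\to\mathbb{Z}_{\ge0},\qquad d_y:\cY^M\times\hat\cY\to\mathbb{Z}_{\ge0},
\end{align*}
and integer levels $D_X,D_Y$ at which the rate distortion functions $\RR_X(D_X)$ of $X^M$ and $\RR_Y(D_Y)$ of $Y^M$ are finite.

A code for $N$ words has encoders $f_x,f_y$ with at most $2^{NR_X}$ and $2^{NR_Y}$ values, and a decoder which sees both messages. The pair $(R_X,R_Y)$ is \emph{achievable} if, for every $\epsilon>0$, some code has expected distortions per word at most $D_X+\epsilon$ and $D_Y+\epsilon$. The infimum of $R_X+R_Y$ over achievable pairs is $\Rs$.
\end{definition}

No limit is placed on the length or complexity of the code. By \cite[Theorem 1]{C13}, every achievable pair satisfies
\begin{align}
R_X+s_1R_Y\ge\RR_X(D_X),\quad R_Y+s_2R_X\ge\RR_Y(D_Y).\label{eq:courtade}
\end{align}
Adding these gives the lower bound in \eqref{eq:sandwich}.

\begin{definition}
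An \emph{efficient converse of ratio} $\kappa\ge1$ for $P_{XY}$ is a polynomial-time algorithm which, on every instance over $P_{XY}$, outputs a rational $\underline R$ with
\begin{align*}
\underline R\le\Rs\le\kappa\underline R+1 .
\end{align*}
Let $\kappa^*(P_{XY})$ be the infimum of the ratios of efficient converses.
\end{definition}

The extra bit removes questions of numerical precision. The algorithm may be tailored to the source.

\begin{theorem}\label{thm:main}
Assume $\mathrm{P}\ne\mathrm{NP}$. If $H(X|Y)>0$ and $H(Y|X)>0$, then
\begin{align*}
\kappa^*(P_{XY})=1+\rho^*.
\end{align*}
Otherwise $\kappa^*(P_{XY})=1$.
\end{theorem}

Our instances also give an unconditional result. The Berger--Tung outer region consists of the pairs satisfying
\begin{align}
R_X&\ge I(X^M,Y^M;U_X|U_Y),\label{eq:bt1}\\
R_Y&\ge I(X^M,Y^M;U_Y|U_X),\notag\\
R_X+R_Y&\ge I(X^M,Y^M;U_X,U_Y)\label{eq:bt3}
\end{align}
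for some $U_X,U_Y$ such that $U_X\leftrightarrow X^M\leftrightarrow Y^M$ and $X^M\leftrightarrow Y^M\leftrightarrow U_Y$, and such that functions of $(U_X,U_Y)$ meet both distortion levels. Let $R_{\mathrm{BT}}$ be the infimum of $R_X+R_Y$ over this region.

\begin{theorem}\label{thm:bt}
If $H(X|Y)>0$ and $H(Y|X)>0$, then the supremum of $\Rs/R_{\mathrm{BT}}$ over instances with $\Rs>0$ equals $1+\rho^*$.
\end{theorem}

\subsection{Discussion}
Theorem \ref{thm:main} gives $\rho^*$ an exact computational meaning. For a doubly symmetric binary source with crossover probability $\delta\in(0,1/2)$ we have $\rho^*=(1-2\delta)^2$ \cite{AG76}, so the threshold is $1+(1-2\delta)^2$. It tends to 2 as $\delta\to0$, although it equals 1 at $\delta=0$.

The closest hardness results we know are those of Bruno and Vaccaro \cite{BV1,BV2}. They show that the information bottleneck, which is a section of the logarithmic loss region, and Wyner's common information are NP-hard to approximate within inverse-polynomial additive error. Earlier, the design of optimal zero-error codes with side information was related to graph coloring \cite{Wit76} and shown to be NP-hard \cite{KTRR}. In these works the hard problem is encoded in the source distribution. Here the source is arbitrary and fixed, and the gap is a constant factor which matches a known bound. That the Berger--Tung outer bound can be loose was shown by examples in \cite{WA08}. Theorem \ref{thm:bt} determines by how much, source by source.

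Both theorems concern the worst case over distortion tables. Our tables are artificial: their entries are polynomially bounded in the table size, but they penalize some errors very heavily. We claim nothing about any particular distortion measure, such as Hamming distortion.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofs}
Call $P_{XY}$ \emph{decomposable} if some events $\{X\in A\}$ and $\{Y\in B\}$ coincide almost surely and have probability strictly between 0 and 1. For indecomposable sources we prove more than Theorem \ref{thm:main}. After scaling, and within any bounded window, it is hard to tell whether the rate region fills the outer bound \eqref{eq:courtade} or shrinks to the quadrant achieved by separate coding.

\begin{theorem}\label{thm:region}
Let $P_{XY}$ be indecomposable with $I(X;Y)>0$, and fix positive rationals $a,b,\epsilon$. In polynomial time one can map a 3-CNF formula $\varphi$ to an instance over $P_{XY}$ and a rational $r\ge1/\epsilon$ with the following properties.
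\begin{enumerate}
\item $|\RR_X(D_X)-ar|\le\epsilon r$ and $|\RR_Y(D_Y)-br|\le\epsilon r$.
\item If $\varphi$ is satisfiable, then $((r_x+\epsilon)r,(r_y+\epsilon)r)$ is achievable for all $r_x,r_y\ge0$ with
\begin{align*}
r_x+s_1r_y\ge a,\qquad r_y+s_2r_x\ge b .
\end{align*}
\item If $\varphi$ is unsatisfiable, then every achievable pair with $R_X,R_Y\le r/\epsilon$ satisfies
\begin{align*}
R_X\ge(a-\epsilon)r,\qquad R_Y\ge(b-\epsilon)r .
\end{align*}
\end{enumerate}
\end{theorem}

The idea is as follows. A reproduction is rewarded for naming a set $v$ of positions on which the source word is atypical. A set named by the second encoder also earns a reward for the first source, at exchange rate $s_1$. However, each reproduction must carry a password, which depends on $v$ and on a key that is part of the word being reproduced. If $\varphi$ is satisfiable, one short hint about the key gives the passwords of all $v$. If not, an encoder can afford the passwords of only a few $v$, and in effect it must choose and describe its own.

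\subsection{Passwords}
\begin{lemma}\label{lem:lock}
For every $\gamma\in(0,1)$ there is a constant $c$ with the following property. Given $\varphi$ of length $|\varphi|\ge2$ and $n\ge c\log|\varphi|$, one can construct, in time polynomial in $2^n$, a set $\mathcal H$ of at most $2^{\gamma n}$ \emph{hints}, a nonempty set $\Omega_v$ of \emph{answers} for each \emph{challenge} $v\in\{0,1\}^n$, and a rule by which each \emph{key} $z\in\{0,1\}^n$ accepts or rejects each triple $(v,\omega,h)$ with $\omega\in\Omega_v$, $h\in\mathcal H$, such that:
\begin{enumerate}
\item[(a)] For all $z$, $v$ and $\omega\in\Omega_v$, there is an $h$ such that $z$ accepts $(v,\omega,h)$.
\item[(b)] If $\varphi$ is satisfiable, there are answers $\omega_v$ and hints $h_z$ such that $z$ accepts $(v,\omega_v,h_z)$ for all $z$ and $v$.
\item[(c)] If $\varphi$ is unsatisfiable and a set of triples involves more than $2^{\gamma n}$ challenges, then at most $2^{\gamma n}$ keys accept all of its triples.
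\end{enumerate}
\end{lemma}

We use two known results.

\emph{Label Cover} \cite{AS98,ALMSS,Raz}. For every $\delta>0$ there are a finite label set and a polynomial-time map from formulas to bipartite graphs in which each edge has a nonempty set of allowed label pairs. If $\varphi$ is satisfiable, some labeling of the vertices satisfies all edges. Otherwise every labeling satisfies less than a fraction $\delta$ of them.

\emph{Linear-degree extractors} \cite{Zuc07}. For every $\gamma\in(0,1)$ there are a constant $c_0$ and, for large $n$, polynomial-time maps $\mathrm{Ext}:\{0,1\}^n\times[t]\to\{0,1\}^{n'}$ with $t\le c_0n$ and $n'\ge\gamma n/4$, with this property. If $z$ is uniform on a set of at least $2^{\gamma n/2}$ strings and $i$ is independent and uniform, then $\mathrm{Ext}(z,i)$ is within total variation $1/8$ of uniform.

The use of such maps to amplify a gap follows \cite{Zuc07}. The rounding step below is the usual one for covering problems \cite{LY94}.

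\begin{proof}
For $K\le2^{\gamma n/4}$, let $\Gamma_K(z)\in\mathbb Z_K^t$ list the values $\mathrm{Ext}(z,i)\bmod K$. If $A\subseteq\mathbb Z_K$ has density at least $1/2$, its preimage in $\{0,1\}^{n'}$ has density at least $1/4$. Hence
\begin{align}
\#\{z:\Gamma_K(z)\text{ has fewer than $t/8$ entries in }A\}<2^{\gamma n/2}.\label{eq:samp}
\end{align}

Choose an integer $\Lambda>8$ with $c_0h_2(1/\Lambda)\le\gamma/4$, where $h_2$ is the binary entropy. Take the Label Cover graph for $\delta=1/(256\Lambda^2)$. Add unused labels until their number $q$ is a multiple of $\Lambda$, and replace the graph by $2t$ disjoint copies of itself. Let $\mathcal E$ be the resulting edge set.

A \emph{probe} is a choice of an edge, one of its ends, and a label. It names a vertex--label pair. For a set $F$ of such pairs, let $\mu(F)$ be the fraction of probes naming a member of $F$. A single pair has $\mu\le1/(2tq)$, and a full labeling has $\mu=1/q$. A \emph{cell} is a sequence of $q/\Lambda$ probes, and $F$ \emph{blocks} the cell if one of these probes names a member of $F$. The blocked fraction is $1-(1-\mu(F))^{q/\Lambda}$. It is at most $1/\Lambda$ if $\mu(F)\le1/q$, and exceeds $1/2$ if $\mu(F)\ge\Lambda/q$. Identify the cells with $\mathbb Z_K$. Since $\log K=O(\log|\varphi|+\log n)$, we have $|\mathcal E|\le K\le2^{\gamma n/4}$ when $c$ is large.

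The challenge $v$ lists the $t$ edges $\Gamma_{|\mathcal E|}(v)$. An answer $\omega$ chooses an allowed label pair for each listed edge, with no consistency requirement. Let $F(\omega)$ be the set of at most $2t$ vertex--label pairs it uses. A hint is a pair $(\sigma,\Delta)$ with $\sigma\in\mathbb Z_K$, $\Delta\subseteq[t]$ and $|\Delta|\le t/\Lambda$. Thus $|\mathcal H|\le K2^{th_2(1/\Lambda)}\le2^{\gamma n/2}$. The key $z$ accepts if $F(\omega)$ blocks none of the cells $\Gamma_K(z)_i+\sigma$ with $i\notin\Delta$.

Suppose $\mu(F)\le1/q$ and fix $z$. By averaging, there is a $\sigma$ for which $F$ blocks at most $t/\Lambda$ of the cells $\Gamma_K(z)_i+\sigma$. Put their indices in $\Delta$. With this hint, $z$ accepts every answer with $F(\omega)\subseteq F$. Taking $F=F(\omega)$ proves (a). Taking $F$ to be a satisfying labeling proves (b).

For (c), pick one triple for each challenge involved. More than $2^{\gamma n/2}$ of these share a hint $(\sigma,\Delta)$. Let $F$ be the union of their sets $F(\omega)$. By \eqref{eq:samp} their challenges list more than half of the edges, so $F$ contains an allowed pair for more than half of the edges.

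We claim that $\mu(F)\ge\Lambda/q$. Otherwise a random end of a random edge has fewer than $\Lambda$ labels in $F$ on average. The vertices with more than $8\Lambda$ labels then meet at most a quarter of the edges. Giving each vertex a uniformly chosen one of its labels in $F$, if it has any, satisfies on average a fraction at least $\frac14(8\Lambda)^{-2}=\delta$ of the edges. This is impossible.

So $F$ blocks more than half of the cells. If $z$ accepts all the triples, at most $|\Delta|<t/8$ of the cells $\Gamma_K(z)_i+\sigma$ are blocked. By \eqref{eq:samp} there are fewer than $2^{\gamma n/2}$ such keys.
\end{proof}

\subsection{Construction of the Instances}
Let $\ell\ge2$ be an integer and put $\eta=1/\ell$. Let $\nu=\lceil\log\max\{|\cX|,|\cY|\}\rceil$. For integers $m>k$, call $\bx\in\cX^m$ \emph{typical} if each letter $x$ occurs at least $(1-\eta)mP_X(x)+k$ times, and likewise for $\cY^m$. We write $\bx_v$ for the restriction of $\bx$ to $v\subseteq[m]$, and $P(E)$ for the i.i.d.\ probability of a set of words. The next lemma combines greedy covering with the greedy design of \cite{NW94}.

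\begin{lemma}\label{lem:design}
For every $C\ge1$ there is an integer $L\ge\ell$ such that the following holds for large $k$ and $m=Lk$. Typical words have probability at least $1-\eta$. Suppose we are given at most $2^{Ck}$ permutation-invariant sets $E_i$, each in $\cX^k$ or $\cY^k$, and integers $e_i\le Ck$ with $P(E_i)\ge2^{-e_i}$. In time polynomial in $2^k$ one can find disjoint families $\cC_i$ of $k$-subsets of $[m]$ such that:
\begin{enumerate}
\item[(a)] $\log|\cC_i|\le e_i+3\eta k$.
\item[(b)] Every typical word $\bx$ over the alphabet of $E_i$ has $\bx_v\in E_i$ for some $v\in\cC_i$.
\item[(c)] Distinct members of $\bigcup_i\cC_i$ share at most $\eta^3k$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
If $L\ge2/(\eta p)$, the first assertion is the law of large numbers. Call $\bx$ \emph{rich} for $E_i$ if $\bx_v\in E_i$ for at least a fraction $\phi_i=2^{-e_i}(1-\eta)^k$ of all $k$-subsets $v$. Sampling $k$ positions of a typical word without replacement produces any given string with at least $(1-\eta)^k$ times its i.i.d.\ probability. So typical words are rich.

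Build the families one after another. Call $v$ \emph{admissible} if it shares at most $\eta^3k$ points with every set chosen so far. One chosen set excludes at most a fraction $2^kL^{-\eta^3k}$ of the $k$-subsets. As long as at most $2^{(2C+2)k}$ sets have been chosen, the excluded fraction is therefore at most $\phi_i/2$, provided $L^{\eta^3}\ge2^{3C+5}$. By averaging, some admissible $v$ then has $\bx_v\in E_i$ for at least a fraction $\phi_i/2$ of the rich words not yet covered. Find it by enumeration and add it to $\cC_i$.

There are at most $2^{\nu m}$ words, so $\lceil2\nu m/\phi_i\rceil\le2^{e_i+3\eta k}$ steps cover all rich words. In particular, the total number of chosen sets stays below $2^{(2C+2)k}$.
\end{proof}

We choose $\ell$ large, then $L$ by Lemma \ref{lem:design}, and finally a multiple $k$ of $\ell$ which is a sufficiently large constant times $\log|\varphi|$, up to rounding. From here on, \emph{the constant $C$ and the constants in $O(\cdot)$ do not depend on $\ell$, $L$ or $k$}. Apply Lemma \ref{lem:lock} with $n=\nu m$ and $\gamma=\eta/(\nu L)$, so that $\gamma n=\eta k$. By fixed injections into $\{0,1\}^n$, words of length $m$ serve as keys and subsets of $[m]$ as challenges.

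All our instances have word length $M=2m$. We write the two source words as $(\bx',\bx)$ and $(\by',\by)$, where the primed halves are the keys. An instance is specified by a family $\cC=\bigcup_i\cC_i$ from Lemma \ref{lem:design}, integer \emph{rewards} $g_x(\bx,v)$ and $g_y(\by,v)$ for $v\in\cC$, and integer \emph{targets} $G_X,G_Y$. Rewards and targets lie in $[0,W]$, where $W=O(k)$.

Both reproduction alphabets consist of the triples $(v,\omega,h)$ with $v\in\cC$, together with a symbol $\bot$. This symbol has reward zero and is accepted by every key. Put
\begin{align*}
d_x=W-g_x(\bx,v)+\Pi\cdot\one\{\bx'\text{ rejects }(v,\omega,h)\},
\end{align*}
where $\Pi=\ell(W+1)\lceil1/p\rceil^m$, and put $D_X=W-G_X$. Define $d_y$ and $D_Y$ in the same way. The tables and their entries are polynomially bounded in $2^k$, and hence in $|\varphi|$. The reductions will use only finitely many rational constants depending on the source, so $P_{XY}$ need not be rational.

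\subsection{Two Converse Lemmas}
Consider a code for $N$ words with distortions at most $D_X+1$ and $D_Y+1$. Let $J$ be uniform on $[N]$ and independent of the sources. Let $(\bX',\bX)$ and $(\bY',\bY)$ be the $J$th source words, and let $V\in\cC\cup\{\bot\}$ be the challenge in the reproduction of the first of them. The distortion constraint gives
\begin{align}
\EE g_x(\bX,V)\ge G_X-1,\qquad\Pr(\bX'\text{ rejects})\le\eta p^m.\label{eq:code}
\end{align}
Let $T$ consist of $J$ and all of the second source sequence except $\bY$. Note that $T$ is independent of $(\bX,\bY)$.

\begin{lemma}\label{lem:list}
Suppose $\varphi$ is unsatisfiable, $H(X|Y)>0$ and $R_X=O(k)$. There is a set $S\subseteq\cC$, determined by $T$, $\bX$ and the first message, such that $V\in S\cup\{\bot\}$, $(S,T)\leftrightarrow\bX\leftrightarrow\bY$, and
\begin{align*}
\Pr(|S|>2^{\eta k})=O(\eta).
\end{align*}
\end{lemma}

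\begin{proof}
Write $f_x$ for the first message and put $U=(f_x,T,\bX)$. Since the source is memoryless, $(U,\bX')\leftrightarrow\bX\leftrightarrow\bY$. The reproduction is a function $\psi(U,\bY)$. Let $\Psi$ be the set of values $\psi(U,\by)$ over all $\by$ with $P^m_{Y|X}(\by|\bX)>0$. Let $S$ be the set of challenges occurring in $\Psi$, and let $\mathcal Z$ be the set of keys which accept all of $\Psi$. Both are functions of $U$. Given $(U,\bX')$, each member of $\Psi$ is output with probability at least $p^m$. So \eqref{eq:code} implies $\Pr(\bX'\notin\mathcal Z)\le\eta$.

Let $\bX'_1,\dots,\bX'_N$ be the keys of the first source, and let $\Xi$ denote all other letters of both sources. Then
\begin{align}
NR_X&\ge I(\bX'_1,\dots,\bX'_N;f_x|\Xi)\notag\\
&\ge\sum_{j=1}^N\big(H(\bX'_j|\bY'_j)-H(\bX'_j|f_x,\Xi)\big)\label{eq:mem}\\
&\ge N\,I(\bX';U|\bY').\label{eq:key}
\end{align}
Here
\begin{itemize}
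\item \eqref{eq:mem} uses memorylessness and subadditivity of entropy;
\item \eqref{eq:key} holds because $U$ contains $J$ and $\bY'$, and is a function of $(J,f_x,\Xi)$.
\end{itemize}

Let $E$ be the event that $|S|>2^{\eta k}$, that $\bX'\in\mathcal Z$, and that $P^m_{X|Y}(\bX'|\bY')\le2^{-mH(X|Y)/2}$. By Lemma \ref{lem:lock}(c), the first condition forces $|\mathcal Z|\le2^{\eta k}$. If $\bX'$ were redrawn independently of $U$ given $\bY'$, then $E$ would have probability at most
\begin{align*}
2^{\eta k-mH(X|Y)/2}\le2^{-mH(X|Y)/4}.
\end{align*}
Data processing for divergence and \eqref{eq:key} now give
\begin{align*}
\Pr(E)\le\frac{4(R_X+1)}{mH(X|Y)}=O(1/L)=O(\eta).
\end{align*}
The second condition in $E$ fails with probability at most $\eta$. So does the third, by the law of large numbers.
\end{proof}

The second lemma says that rewards collected on different challenges must be paid for separately, even when the words are correlated.

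\begin{lemma}\label{lem:add}
Let $\bZ_1,\dots,\bZ_j$, with $j\le\ell$, be the rows of a random array with $m$ i.i.d.\ columns, each row having law $P_X^m$ or $P_Y^m$. For $v\in\cC$, let $g_i(\bZ_i,v)\ge0$ depend only on $v$ and $(\bZ_i)_v$, and suppose $\EE2^{g_i(\bZ_i,v)}\le2$. Let $V_1,\dots,V_j\in\cC\cup\{\bot\}$ be arbitrary random variables, and let $\mathcal I\subseteq[j]$ be a random set on which the $V_i$ are distinct members of $\cC$. Then
\begin{align*}
I(\bZ_1,\dots,\bZ_j;V_1,\dots,V_j)\ge\EE\sum_{i\in\mathcal I}g_i(\bZ_i,V_i)-O(\eta k).
\end{align*}
\end{lemma}

\begin{proof}
Fix $v_1,\dots,v_j$, and a set $I$ of indices on which they are distinct members of $\cC$. Consider the entries of the strings $(\bZ_i)_{v_i}$, $i\in I$. By Lemma \ref{lem:design}(c), at most $\ell^2\eta^3k=\eta k$ of them share a column with another. Their joint mass function is therefore at most $p^{-\eta k}$ times the product of their marginals. Hence
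\begin{align*}
\EE\,2^{\sum_{i\in I}g_i(\bZ_i,v_i)}\le2^\ell p^{-\eta k}.
\end{align*}
Let $\Phi$ be the maximum of the exponent over all such $I$. Then $\EE2^\Phi\le4^\ell p^{-\eta k}$ for every fixed $v_1,\dots,v_j$. By the variational formula for divergence, the mutual information is at least $\EE\Phi-\log(4^\ell p^{-\eta k})$, where the expectation is now under the actual joint law.
\end{proof}

\subsection{Proof of Theorem \ref{thm:region}}
The hypotheses imply that $s_1$, $s_2$, $H(X|Y)$ and $H(Y|X)$ are positive. Put $\zeta=(a+b)/\min\{s_1,s_2\}$. Choose joint distributions $Q^1=Q^1_YP_{X|Y}$ and $Q^2=Q^2_XP_{Y|X}$ such that
\begin{align*}
\alpha_j=D(Q^j_X\|P_X),\qquad\beta_j=D(Q^j_Y\|P_Y)
\end{align*}
are all positive and
\begin{align}
\frac{\alpha_1}{\beta_1}\ge s_1-\frac{\epsilon}{4\zeta},\qquad\frac{\beta_2}{\alpha_2}\ge s_2-\frac{\epsilon}{4\zeta}.\label{eq:tilt}
\end{align}
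Fix a rational $c_1>0$ with $c_1(\zeta+\epsilon)(1/\beta_1+1/\alpha_2)\le1$. These choices precede that of $\ell$. Put $r=c_1k$, so that every $O(\eta k)$ term is at most $\epsilon r/8$ once $\ell$ is large.

Let $A_j\subseteq\cX^k$ and $B_j\subseteq\cY^k$ consist of the words whose types lie in small rational neighborhoods of $Q^j_X$ and $Q^j_Y$. By the method of types, we may arrange that
\begin{align*}
2^{-u_j-\eta k}&\le P(A_j)\le2^{-u_j},& u_j&=k\alpha_j+O(\eta k),\\
2^{-w_j-\eta k}&\le P(B_j)\le2^{-w_j},& w_j&=k\beta_j+O(\eta k),
\end{align*}
where $u_j,w_j$ are integer parts of fixed rational multiples of $k$. Take the neighborhood defining $B_1$ much smaller than that of $A_1$, and that of $A_2$ much smaller than that of $B_2$. Chebyshev's inequality then gives
\begin{align}
P^k_{X|Y}(A_1|y^k)\ge1-\eta,\qquad P^k_{Y|X}(B_2|x^k)\ge1-\eta\label{eq:pass}
\end{align}
for all $y^k\in B_1$ and $x^k\in A_2$.

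Apply Lemma \ref{lem:design} to $E_1=B_1$ and $E_2=A_2$, with $e_1=w_1+\eta k$ and $e_2=u_2+\eta k$. For $v\in\cC_j$ define
\begin{align*}
g_x(\bx,v)=u_j\one\{\bx_v\in A_j\},\quad g_y(\by,v)=w_j\one\{\by_v\in B_j\}.
\end{align*}
Let $W=\max\{u_1,u_2,w_1,w_2\}$, $G_X=\lfloor ar\rfloor$ and $G_Y=\lfloor br\rfloor$. The choice of $c_1$ ensures $G_X,G_Y\le W$. For each fixed $v$ we have $\EE2^{g_x(\bX,v)}\le2$ and $\EE2^{g_y(\bY,v)}\le2$.

\begin{proof}[Proof of part 1]
Any test channel meeting the level $D_X$ has expected reward at least $G_X$. The variational formula for divergence then gives $\RR_X(D_X)\ge G_X-1$.

In the other direction, let the first encoder find $v\in\cC_2$ with $\bx_v\in A_2$. It sends $v$ and the hint which Lemma \ref{lem:lock}(a) provides for the first answer in $\Omega_v$. If there is no such $v$, it says so and the decoder outputs $\bot$. No triple is rejected, the rate is at most $k\alpha_2+O(\eta k)$, and the expected reward is at least $k\alpha_2-O(\eta k)$. Use this scheme on a fraction $(a+\epsilon/2)r/(k\alpha_2)\le1$ of the words and output $\bot$ on the rest. This meets the target at rate at most $(a+\epsilon)r$. The second source is treated symmetrically.
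\end{proof}

\begin{proof}[Proof of part 2]
Lowering $r_x$ or $r_y$ to $\zeta$ preserves both inequalities, so assume $r_x,r_y\le\zeta$.

In \emph{Scheme 1}, the second encoder sends some $v\in\cC_1$ with $\by_v\in B_1$, or reports that there is none. Each encoder also sends the hint which Lemma \ref{lem:lock}(b) assigns to its key. The decoder outputs $(v,\omega_v,h_{\bx'})$ and $(v,\omega_v,h_{\by'})$, or $\bot$ if no $v$ was sent. Nothing is rejected. By Lemma \ref{lem:design} and \eqref{eq:pass}, the scheme attains rates $(0,k\beta_1)$ and expected rewards $(k\alpha_1,k\beta_1)$, up to $O(\eta k)$. \emph{Scheme 2} exchanges the roles of the encoders and uses $\cC_2$. It attains rates $(k\alpha_2,0)$ and rewards $(k\alpha_2,k\beta_2)$, up to $O(\eta k)$.

Use the two schemes on fractions
\begin{align*}
\frac{(r_y+\epsilon/2)r}{k\beta_1}\quad\text{and}\quad\frac{(r_x+\epsilon/2)r}{k\alpha_2}
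\end{align*}
of the words, and output $\bot$ on the rest. The fractions sum to at most 1 by the choice of $c_1$. The rates are at most $(r_x+\epsilon)r$ and $(r_y+\epsilon)r$. By \eqref{eq:tilt}, the first source earns at least
\begin{align*}
(r_x+s_1r_y+\epsilon/4)r-O(\eta k)\ge G_X .
\end{align*}
Likewise the second earns at least $G_Y$.
\end{proof}

For part 3 we must exclude every way of exploiting the correlation, including binning across words. We run the code on many conditionally independent copies of the first source, as in the CEO problem \cite{BZV}, and show that the copies almost never collect rewards on the same challenge.

The tool is the hypercontractivity theorem of Ahlswede and G\'acs \cite{AG76}. For indecomposable $P_{XY}$ there is a $\theta>0$, independent of $m$, such that $\|\EE[f(\bX)|\bY]\|_2\le\|f(\bX)\|_{2/(1+\theta)}$ for all $f\ge0$. In particular,
\begin{align}
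\EE\big[\EE[f(\bX)|\bY]^2\big]\le(\EE f(\bX))^{1+\theta}\quad\text{if }0\le f\le1.\label{eq:hyp}
\end{align}
We use it to bound a probability of agreement, as in \cite{BM11}.

\begin{proof}[Proof of part 3]
Take a code as in \eqref{eq:code}, with $R_X,R_Y\le r/\epsilon=O(k)$. Draw the second source sequence once. Given it, draw $\ell$ independent copies of the first. Encode each copy with $f_x$ and decode it together with the one message $f_y$. Let $\bX_i,V_i,S_i$ be the variables $\bX,V,S$ of the $i$th copy, with $J$, $T$ and $\bY$ common to all. Call copy $i$ \emph{good} if $|S_i|\le2^{\eta k}$ and $g_x(\bX_i,V_i)>0$.

Condition on a value of $T$, which leaves the law of $(\bX,\bY)$ unchanged. For $v\in\cC$ let $E_v$ be the event, for a single copy, that
\begin{align*}
v\in S,\qquad|S|\le2^{\eta k},\qquad g_x(\bX,v)>0.
\end{align*}
Put $f_v(\bx)=\Pr(E_v|\bX=\bx)$ and $u=\min\{u_1,u_2\}$. Then $\EE f_v\le2^{-u}$ and $\sum_v\EE f_v\le2^{\eta k}$. The Markov chain in Lemma \ref{lem:list} gives $\Pr(E_v|\bY)=\EE[f_v(\bX)|\bY]$, and the copies are independent given $(T,\bY)$. By \eqref{eq:hyp}, the probability that two given copies are good and have the same challenge is at most
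\begin{align*}
\sum_v(\EE f_v)^{1+\theta}\le2^{\eta k-\theta u}.
\end{align*}
This bound does not depend on $T$, and it is exponentially small in $k$ when $\ell$ is large.

Let $\mathcal I$ be the set of good copies if their challenges are distinct, and the empty set otherwise. We obtain
\begin{align}
\ell R_X+R_Y&\ge I(\bX_1,\dots,\bX_\ell;V_1,\dots,V_\ell)\label{eq:c1}\\
&\ge\EE\sum_{i\in\mathcal I}g_x(\bX_i,V_i)-O(\eta k)\label{eq:c2}\\
&\ge\ell\big(G_X-O(\eta k)\big)-\ell^3W2^{\eta k-\theta u}.\label{eq:c3}
\end{align}
The steps are justified as follows.
\begin{itemize}
\item For \eqref{eq:c1}, the $\ell+1$ messages determine all reproductions, the enlarged source is i.i.d.\ from word to word, and $J$ is independent of $(\bX_1,\dots,\bX_\ell)$.
\item \eqref{eq:c2} is Lemma \ref{lem:add}.
\item For \eqref{eq:c3}, each copy earns at least $G_X-1$ by \eqref{eq:code}. By Lemma \ref{lem:list}, at most $W\cdot O(\eta)$ of this is earned when it is not good. The last term accounts for collisions.
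\end{itemize}
Divide by $\ell$. Since $R_Y/\ell=O(\eta k)$, we get $R_X\ge G_X-O(\eta k)\ge(a-\epsilon)r$. The bound on $R_Y$ is symmetric.
\end{proof}

\subsection{From Theorem \ref{thm:region} to Theorem \ref{thm:main}}\label{sec:finish}
\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bounds.} A rate distortion function is the minimum of an explicit convex function over a rational polytope. It can be computed to any fixed additive accuracy in polynomial time \cite{GLS}. So \eqref{eq:sandwich} gives an efficient converse of every rational ratio $\kappa\ge1+\rho^*$.

If $Y$ is a function of $X$, the first encoder knows both sources. Then $\Rs$ is the minimum of $I(X^M;\hat X,\hat Y)$ under the two distortion constraints. This is again such a convex program, so $\kappa^*=1$. The same holds if $X$ is a function of $Y$.

It remains to prove $\kappa^*\ge1+\rho^*$ when both conditional entropies are positive. For independent sources $\rho^*=0$, and there is nothing to prove.

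\emph{Indecomposable dependent sources.} By symmetry assume $\rho^*=s_1$. Apply Theorem \ref{thm:region} with $\epsilon<1/2$, $b=1$ and a positive rational $a\in[s_1-\epsilon,s_1]$. If $\varphi$ is satisfiable, the choice $(r_x,r_y)=(0,1)$ gives $\Rs\le(1+2\epsilon)r$. If not, $\Rs\ge(1+\rho^*-3\epsilon)r$. An efficient converse of ratio $\kappa$ thus outputs at most $(1+2\epsilon)r$ in the first case, and at least $(1+\rho^*-4\epsilon)r/\kappa$ in the second. For $\kappa<1+\rho^*$ and small $\epsilon$, it decides satisfiability.

\emph{Decomposable sources.} Let $\{X\in A\}=\{Y\in B\}$ almost surely, with probability $2^{-\alpha}\in(0,1)$. Conditioning on this event shows that $\rho^*=1$. Inequality \eqref{eq:hyp} now fails, so we prevent agreement between the encoders in another way.

Choose an integer $w$ with $w\le k\alpha\le w+\eta k$. The \emph{tag} $\tau(\by)$ is the string of the first $\lceil3/H(Y|X)\rceil\eta k$ letters of $\by$. Apply Lemma \ref{lem:design} to one copy of $B^k$ for each possible tag $\tau$, with $e_\tau=w+\eta k$. The union $\cC$ of the resulting families $\cC_\tau$ has $\log|\cC|\le w+O(\eta k)$. Define
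\begin{align*}
g_x(\bx,v)&=w\one\{\bx_v\in A^k\},\\
g_y(\by,v)&=w\one\{\by_v\in B^k\}\one\{v\in\cC_{\tau(\by)}\},
\end{align*}
with $W=w$ and $G_X=G_Y=\lfloor(1-\eta)w\rfloor$. If $\by$ is typical, some $v\in\cC_{\tau(\by)}$ earns $w$ for both sources. By Lemma \ref{lem:lock}(a), both rate distortion functions are finite. If $\varphi$ is satisfiable, Scheme 1 with this choice of $v$ gives
\begin{align*}
\Rs\le w+O(\eta k).
\end{align*}

Let $\varphi$ be unsatisfiable, and take a code as in \eqref{eq:code} with $R_X+R_Y\le2w$. Let $\tilde V$ be the challenge in the reproduction of $(\bY',\bY)$. The distortion constraint gives $\Pr(g_y(\bY,\tilde V)=0)=O(\eta)$. If $V=\tilde V$ and $g_y(\bY,\tilde V)>0$, then $S$ meets $\cC_{\tau(\bY)}$.

By Lemma \ref{lem:list}, the law of $\tau(\bY)$ given $(S,\bX)$ is its law given $\bX$. By the law of large numbers, with probability at least $1-\eta$ the realized tag has conditional probability at most $2^{-2\eta k}$. Since $S$ meets at most $|S|$ of the disjoint families $\cC_\tau$,
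\begin{align*}
\Pr(V=\tilde V)\le O(\eta)+2^{\eta k}2^{-2\eta k}=O(\eta).
\end{align*}
Apply Lemma \ref{lem:add} to the rows $\bX,\bY$, with rewards $g_x$ and $w\one\{\by_v\in B^k\}\ge g_y$. As in \eqref{eq:c1},
\begin{align*}
R_X+R_Y\ge I(\bX,\bY;V,\tilde V)\ge2w-O(\eta k).
\end{align*}
So $\Rs\ge2w-O(\eta k)$. For large $\ell$, any efficient converse of ratio below 2 decides satisfiability.
\end{proof}

\subsection{Remarks}
The Berger--Tung outer bound does not detect whether $\varphi$ is satisfiable. Its two Markov conditions allow the auxiliary variables to share a secret which depends on both sources, like the outputs of the nonlocal box in \cite{PR94}.

\begin{proof}[Proof of Theorem \ref{thm:bt}]
Add $1-s_1$ times \eqref{eq:bt1} to $s_1$ times \eqref{eq:bt3}. Using $X^M\leftrightarrow Y^M\leftrightarrow U_Y$ and the strong data processing inequality,
\begin{align*}
R_X+s_1R_Y&\ge I(X^M,Y^M;U_X|U_Y)+s_1I(Y^M;U_Y)\\
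&\ge I(X^M;U_X,U_Y)\ge\RR_X(D_X).
\end{align*}
With the symmetric inequality, this gives $\Rs\le R_{\mathrm{sep}}\le(1+\rho^*)R_{\mathrm{BT}}$, which settles the case of independent sources.

For dependent sources, use the instances of Section \ref{sec:finish} with a fixed unsatisfiable formula. Choose $v$ from $\bY$ as in Scheme 1, and use the first answer in $\Omega_v$. Let $h_x$ and $h_y$ be the hints which Lemma \ref{lem:lock}(a) gives for the keys $\bX'$ and $\bY'$, with fixed values if there is no $v$. Identify $\mathcal H$ with a cyclic group, let $\xi$ be uniform on it and independent of the sources, and put
\begin{align*}
U_X=h_x+\xi,\qquad U_Y=(v,h_y,\xi).
\end{align*}
Then $U_X$ is independent of the sources, and $U_Y$ is a randomized function of the second source. So both Markov conditions hold. The decoder recovers $h_x$, no triple is rejected, and the rewards are those of Scheme 1.

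Treat Scheme 2 likewise, and append an independent time-sharing variable $Q$ to both auxiliaries. The pair $(H(U_X|Q),H(U_Y|Q))$ lies in the Berger--Tung region. Its coordinates obey the rate bounds of the satisfiable case, up to $O(\eta k)$. Thus $R_{\mathrm{BT}}$ obeys the upper bound of the satisfiable case, while $\Rs$ obeys the lower bound of the unsatisfiable case. Their ratio can be made arbitrarily close to $1+\rho^*$.
\end{proof}

The first display of this proof also shows that the Berger--Tung region lies inside the region of \cite[Theorem 2]{C13}. That refinement of \eqref{eq:courtade} therefore has the same worst-case ratio for these sources.

Theorem \ref{thm:region} identifies the two constants in \eqref{eq:courtade} individually. Fix $\lambda>0$ and an indecomposable dependent source, and replace $\Rs$ by the infimum of $R_X+\lambda R_Y$. If $\mathrm P\ne\mathrm{NP}$, the threshold becomes
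\begin{align*}
1+\max\{s_1/\lambda,\ \lambda s_2\}.
\end{align*}
For the upper bound, add the inequalities \eqref{eq:courtade} with weights 1 and $\lambda$. For the lower bound, let $(a,b)$ approach $(s_1,1)$ from below with $(r_x,r_y)=(0,1)$. The weighted sums in the two cases then approach $\lambda r$ and $(s_1+\lambda)r$. Similarly, $(a,b)$ near $(1,s_2)$ with $(r_x,r_y)=(1,0)$ gives $r$ and $(1+\lambda s_2)r$.

Finally, many converses are proved by guessing multipliers or auxiliary channels and then verifying a bound. In our reductions the large sum-rate occurs for unsatisfiable formulas. Hence, unless $\mathrm{NP}=\mathrm{coNP}$, the threshold in Theorem \ref{thm:main} also applies to lower bounds which merely have certificates of polynomial size that can be verified in polynomial time.

\section{Conclusion}\label{sec:conc}
For every finite source in which neither component determines the other, the factor $1+\rho^*$ in Courtade's sum-rate bound is the threshold for polynomial-time approximation over all distortion tables on words, unless $\mathrm P=\mathrm{NP}$. It is also, unconditionally, the worst-case factor of the Berger--Tung outer bound. An efficient bound with a better guarantee must therefore restrict the distortion measures. We do not know whether the threshold drops for tables with entries in $\{0,1\}$.

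\end{document}
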